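\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\MSign}{MSign}

\title{Simplifying AIMuon's Convergence Proof with Trajectory Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AIMuon updates a matrix parameter along two separately orthogonalized directions, one from the momentum and one from the gradient--momentum residual. Ren, Lyu, Li, and Zhang proved a stochastic stationarity bound for its exact iteration using a time-dependent Lyapunov function. We give a shorter proof by applying spectral--nuclear duality to the whole trajectory at once. The effect of momentum is then settled by one observation: delaying a sequence cannot increase its stepsize-weighted norm. What remains is an inequality among three numbers, followed by a single expectation. The proof uses no Lyapunov function, subgradient inequality, conditional recursion, or induction on moments. It gives the full theorem, with the same assumptions, stepsizes, and constants.
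\end{abstract}

\section{Introduction}

Spectral updates have become a practical tool for training neural networks. Muon \citep{jordan2024} moves along an approximate matrix sign of its momentum. AIMuon \citep{ren2026b}, which comes from the ADMM-Inspired Momentum framework \citep{ren2026a}, adds a second matrix-sign direction for the gap between gradient and momentum. Its convergence theorem has a useful feature: neither the admissible stepsize nor the bound depends on the momentum coefficient $\beta$.

The difficulty in proving such a theorem is that a single momentum step can point uphill. \citet{ren2026b} compensate by adding a kinetic energy to the objective. They control its change with a subgradient inequality, derive a recursion in conditional expectation, and check by induction that all terms are integrable. To our knowledge, theirs is the only earlier proof.

The theorem, however, concerns only a weighted sum over the run, so progress at each step need not be shown. We treat the momentum sequence as one vector $M$ and write its recursion as
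\[
M=\beta M^-+(1-\beta)G,
\]
where $M^-$ is $M$ delayed by one step and $G$ is the sequence of stochastic gradients. The momentum's spectral directions define a linear functional that is maximized at $M$ over the ball of radius $\|M\|$. The delayed sequence lies in that ball. Since $M$ lies between $M^-$ and $G$, the functional is at least as large at $G$ as at $M$. This is the alignment that the theorem needs, and it holds for every $\beta$.

The paper makes two contributions.
\begin{itemize}
\item We prove Theorem~1 of \citet{ren2026b} at full strength from the descent inequality and elementary norm inequalities. Sections~\ref{sec:prelim} and~\ref{sec:proof} contain the whole argument.
\item We trace the theorem's condition $c<4$ on the correction coefficient to the asymmetry of one pairing. The same proof also gives a bound under the weaker condition $0<\beta c<4$.
\end{itemize}

\section{Background and Related Work}

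We first place the argument among existing proof techniques and then fix the iteration.

\subsection{Related Work}

\paragraph{Tracking errors and kinetic energies.}
Many analyses bound the distance between momentum and gradient, following \citet{cutkosky2020}. \citet{li2025} do so for Muon and its nuclear-norm-scaled version, with stepsizes that depend on $\beta$. Another approach adds a convex function of the momentum to the objective. It underlies Hamiltonian descent \citep{maddison2018}, the Lion-$\mathcal K$ analysis of Muon \citep{chen2025}, and the proof of \citet[Appendix~B]{ren2026b}, which is the closest work to ours. From that proof we keep the quadratic form in Lemma~\ref{lem:scalar}, the absorption of noise by Young's inequality, and the idea of bounding the sampled gradient first.

\paragraph{Passivity and semi-inner products.}
Estimating whole signals is the classical input--output method of control theory \citep{desoer1975}. \citet{lessard2016} analyze optimization methods through summed inequalities, including delay inequalities of Zames--Falb type. \citet{moalemi2026} apply passivity to Euclidean momentum methods with sector-bounded gradients. Our pairing is an instance of the semi-inner product of \citet{lumer1961}. Our momentum estimate is the familiar fact that a contraction minus the identity is dissipative in the sense of \citet{lumerphillips1961}, applied to the delay. These ideas are classical, and our contribution is their use for AIMuon. No theorem from these works is needed below.

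\subsection{Spectral Geometry and the AIMuon Iteration}

On $\mathbb R^{m\times n}$, let $\langle A,Z\rangle=\operatorname{tr}(A^\top Z)$ and $r=\min(m,n)$. The nuclear, spectral, and Frobenius norms obey the standard inequalities
\begin{equation}
|\langle A,Z\rangle|\le\|A\|_*\|Z\|_2,\qquad
\|A\|_F\le\|A\|_*\le\sqrt r\,\|A\|_F,\qquad
\|Z\|_F\le\sqrt r\,\|Z\|_2.
\label{eq:norms}
\end{equation}
Given a compact SVD $A=U\Sigma V^\top$, put $\MSign(A)=UV^\top$ and $\D(A)=\|A\|_*\MSign(A)$, with $\D(0)=0$. For $A\ne0$ we have $\langle A,UV^\top\rangle=\operatorname{tr}\Sigma$ and $\|UV^\top\|_2=1$. Hence, for all $A$,
\begin{equation}
\langle A,\D(A)\rangle=\|A\|_*^2,\qquad \|\D(A)\|_2=\|A\|_*.
\label{eq:D}
\end{equation}
Starting from a deterministic $\Theta_0$ and $M_{-1}=0$, exact AIMuon receives a stochastic gradient $G_k$ and sets
\begin{equation}
\begin{aligned}
M_k&=\beta M_{k-1}+(1-\beta)G_k, &\qquad E_k&=G_k-M_k,\\
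\U_k&=\D(M_k)+c\,\D(E_k), & \Theta_{k+1}&=\Theta_k-\eta_k\U_k.
\end{aligned}
\label{eq:iteration}
\end{equation}

\section{Trajectory Duality: Stochastic Convergence Analysis}

Fix a horizon $T\ge1$. Sums over $k$ run from $0$ to $T-1$ unless other limits are shown.

\subsection{Assumptions and Main Result}

The hypotheses are those of \citet[Theorem~1]{ren2026b}.

\begin{assumption}[Objective]
\label{ass:smooth}
The function $F:\mathbb R^{m\times n}\to\mathbb R$ is differentiable and satisfies $F\ge F_{\inf}>-\infty$. There is $L_F>0$ such that $\|\nabla F(X)-\nabla F(Y)\|_F\le L_F\|X-Y\|_F$ for all $X,Y$.
\end{assumption}

\begin{assumption}[Gradient noise]
\label{ass:noise}
With $\mathcal F_k$ the history before $G_k$ is drawn and $B_k\ge1$ deterministic,
\[
\E[G_k\mid\mathcal F_k]=\nabla F(\Theta_k),\qquad
\E\bigl[\|G_k-\nabla F(\Theta_k)\|_F^2\mid\mathcal F_k\bigr]\le\sigma_F^2/B_k.
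\]
\end{assumption}

\begin{theorem}[Stochastic stationarity bound]
\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, take $0\le\beta<1$ and $0<c<4$, and write
\[
\kappa_c=\frac{4-c}{4(1+2c)},\qquad
\Delta_F=F(\Theta_0)-F_{\inf},\qquad
S_T=\sum_k\eta_k.
\]
For any deterministic stepsizes $\eta_0\ge\eta_1\ge\dots\ge0$ with $0<\eta_0\le\kappa_c/(rL_F)$, iteration~\eqref{eq:iteration} satisfies
\begin{equation}
\frac1{S_T}\sum_k\eta_k\,\E\|\nabla F(\Theta_k)\|_F^2
\le\frac{4\Delta_F}{c\kappa_cS_T}
+\frac{4r\sigma_F^2}{c\kappa_c^2S_T}\sum_k\frac{\eta_k}{B_k}.
\label{eq:main}
\end{equation}
The bound also holds with the nuclear norm on the left.
\end{theorem}

When $\eta_k\equiv\eta$ and $B_k\equiv B$, the right side equals $4\Delta_F/(c\kappa_c\eta T)+4r\sigma_F^2/(c\kappa_c^2B)$. This is Corollary~1 of \citet{ren2026b}.

\subsection{Preliminary Inequalities}
\label{sec:prelim}

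For matrix sequences $X=(X_k)_{k=0}^{T-1}$ and $Y=(Y_k)_{k=0}^{T-1}$, define a seminorm and a pairing by
\[
\|X\|_\eta=\Bigl(\sum_k\eta_k\|X_k\|_*^2\Bigr)^{1/2},\qquad
[X,Y]=\sum_k\eta_k\langle X_k,\D(Y_k)\rangle.
\]
The pairing is linear in $X$. By \eqref{eq:norms}, \eqref{eq:D}, and Cauchy--Schwarz,
\begin{equation}
[X,X]=\|X\|_\eta^2,\qquad
\bigl|[X,Y]\bigr|\le\sum_k\eta_k\|X_k\|_*\|Y_k\|_*\le\|X\|_\eta\|Y\|_\eta.
\label{eq:pairing}
\end{equation}

We also need the two scalar bounds in Lemma~2 of \citet{ren2026b}. They are one inequality up to a change of variables.

\begin{lemma}[Scalar bound]
\label{lem:scalar}
If $0<c<4$, $a,b\in\mathbb R$, and $Q=a^2-cab+cb^2$, then $\kappa_c(a+cb)^2\le Q$ and $c\kappa_c(a+b)^2\le Q$.
\end{lemma}

\begin{proof}
Split $a+cb=(a-\frac c2b)+\frac{3c}2b$. By Cauchy--Schwarz,
\[
(a+cb)^2\le\Bigl(1+\frac{9c}{4-c}\Bigr)
\Bigl(\bigl(a-\tfrac c2b\bigr)^2+\frac{c(4-c)}4\,b^2\Bigr)=\frac Q{\kappa_c}.
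\]
Replacing $(a,b)$ by $(\sqrt c\,b,\,a/\sqrt c)$ preserves $Q$ and turns $a+cb$ into $\sqrt c\,(a+b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
Fix a realization of the run, let $H_k=\nabla F(\Theta_k)$, and put
\[
a=\|M\|_\eta,\qquad b=\|E\|_\eta,\qquad z=\|G-H\|_\eta.
\]

\emph{Alignment.} Let $M^-_k=M_{k-1}$. Since $M_{-1}=0$ and the stepsizes do not increase,
\[
\|M^-\|_\eta^2=\sum_{k=0}^{T-2}\eta_{k+1}\|M_k\|_*^2\le a^2.
\]
Pair $(1-\beta)G=M-\beta M^-$ with $M$, and pair $G=E+M$ with $E$. By \eqref{eq:pairing},
\begin{equation}
[G,M]=\frac{a^2-\beta[M^-,M]}{1-\beta}\ge a^2,\qquad
[G,E]=b^2+[M,E]\ge b^2-ab.
\label{eq:alignment}
\end{equation}

\emph{Descent.} Assumption~\ref{ass:smooth} gives the standard descent inequality \citep[Lemma~5.7]{beck2017}
\[
\eta_k\langle H_k,\U_k\rangle\le F(\Theta_k)-F(\Theta_{k+1})+\tfrac12L_F\eta_k^2\|\U_k\|_F^2.
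\]
Here $L_F\eta_k\le\kappa_c/r$, and $\|\U_k\|_F\le\sqrt r\,(\|M_k\|_*+c\|E_k\|_*)$ by \eqref{eq:norms} and \eqref{eq:D}. Summing over $k$ and using the triangle inequality in weighted $\ell^2$, we get
\begin{equation}
[H,M]+c[H,E]\le\Delta_F+\tfrac12\kappa_c(a+cb)^2.
\label{eq:descent}
\end{equation}
By \eqref{eq:pairing}, replacing $H$ by $G$ adds at most $z(a+cb)\le\frac14\kappa_c(a+cb)^2+z^2/\kappa_c$ to the left side. With $Q=a^2-cab+cb^2$, \eqref{eq:alignment} and Lemma~\ref{lem:scalar} therefore give
\[
Q\le\Delta_F+\tfrac34\kappa_c(a+cb)^2+\frac{z^2}{\kappa_c}
\le\Delta_F+\tfrac34Q+\frac{z^2}{\kappa_c}.
\]
Since $\|G\|_\eta\le a+b$, the second bound of the lemma yields
\begin{equation}
c\kappa_c\|G\|_\eta^2\le Q\le4\Delta_F+\frac{4z^2}{\kappa_c}.
\label{eq:pathwise}
\end{equation}

\emph{Expectation.} Assumption~\ref{ass:noise} and \eqref{eq:norms} give $\E z^2\le r\sigma_F^2\sum_k\eta_k/B_k$, so every term of \eqref{eq:pathwise} is integrable. Conditional Jensen's inequality, applied to each $H_k=\E[G_k\mid\mathcal F_k]$, gives $\E\|H\|_\eta^2\le\E\|G\|_\eta^2$. Take the expectation of \eqref{eq:pathwise} and divide by $c\kappa_cS_T$. This proves \eqref{eq:main} with the nuclear norm on the left, and hence with the Frobenius norm.
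\end{proof}

\subsection{Conceptual Insights}
\label{sec:insights}

\paragraph{Summing first removes the energy argument.}
The original proof follows the quantity
\[
F(\Theta_k)-F_{\inf}+\frac{\beta\,\eta_{k-1}}{2(1-\beta)}\|M_{k-1}\|_*^2
\]
from one step to the next. Its last term records what the momentum gains and later gives back. Only the total matters for the theorem, and the first inequality of \eqref{eq:alignment} bounds that total directly. Integrability becomes a consequence of \eqref{eq:pathwise} and needs no separate argument. Table~\ref{tab:comparison} lists the differences. The nuclear-norm conclusion is a by-product that could also be extracted from the original proof.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Both use the descent inequality and Young's inequality.}
\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
 & \citet{ren2026b} & This paper\\
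\midrule
The map $\D$ & norm identities and a subgradient inequality & norm identities\\
Momentum & time-dependent Lyapunov function & $\|M^-\|_\eta\le\|M\|_\eta$\\
Scalar bounds & two sum-of-squares identities & Cauchy--Schwarz and a symmetry\\
Integrability & induction on moments of all states & follows from \eqref{eq:pathwise}\\
Averaging & conditional recursion, bias--variance identity & Jensen, at the end\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Asymmetry of the pairing produces the condition $c<4$.}
The first inequality of \eqref{eq:alignment} says that $[E,M]\ge0$. For a symmetric pairing, as in Euclidean geometry, it would follow that $[M,E]\ge0$, and no upper bound on $c$ would be needed. The spectral pairing is not symmetric, so we use $[M,E]\ge-ab$. This creates the cross term of $Q$, and $Q$ is positive definite exactly when $0<c<4$. Appendix~\ref{app:cross} shows that, over arbitrary input sequences, the cross term cannot be reduced uniformly in $r$ and $\beta$.

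\paragraph{The same proof covers $0<\beta c<4$.}
Let $W=G-M^-$. Then $E=\beta W$, so $\U_k=\D(M_k)+\beta c\,\D(W_k)$. Now take $b=\|W\|_\eta$. From $G=W+M^-$ and $\|M^-\|_\eta\le a$ we obtain
\[
[G,W]\ge b^2-ab,\qquad \|G\|_\eta\le a+b.
\]
Apart from the formula for $\U_k$, these are the only facts about $E$ used in Section~\ref{sec:proof}. Thus, whenever $0<\beta<1$ and $0<\beta c<4$, Theorem~\ref{thm:main} holds for the unchanged iteration with $\beta c$ in place of $c$ in the stepsize condition and the bound.

\section{Conclusion}

We proved the stationarity theorem for exact AIMuon by comparing two estimates of one sum. Duality on trajectories bounds the total alignment between gradients and updates from below, and smoothness bounds it from above. The momentum coefficient cancels in one line because the delay does not increase the trajectory norm.

\paragraph{Limitations and outlook.}
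Like the original theorem, ours does not cover Newton--Schulz errors, magnitude matching, clipping, or weight decay. We do not claim that its constants are optimal. Beyond ensuring $\eta_k\le\eta_0$, monotonicity of the stepsizes enters only through the delay estimate, so that is the step to revisit for schedules with warmup.

\section*{AI Use Statement}

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

\appendix
\section{Tightness of the Alignment Bound}
\label{app:cross}

The proof of Theorem~\ref{thm:main} does not use this appendix. The example below explains why the same quadratic form appears in both proofs.

\begin{proposition}[A sequence attaining the cross term]
Let $m=n=r\ge2$, $0<\beta<1$, and $c>0$. Set $\bar a=r(r+1)/2$ and $\bar b=2(r-1)\beta/(1-\beta)$. There are diagonal inputs $G_k$ to \eqref{eq:iteration} such that, for all $k\ge1$,
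\[
\|M_k\|_*=\bar a,\qquad \|E_k\|_*=\bar b,\qquad
\langle G_k,\U_k\rangle=\bar a^2-\frac{r-3}{r+1}\,c\,\bar a\bar b+c\,\bar b^2.
\]
\end{proposition}

\begin{proof}
Start from $M_0=\operatorname{diag}(1,\dots,r)$. At each step, lower every diagonal entry by one and reset the entry that reaches zero to $r$. The inputs $G_k=(M_k-\beta M_{k-1})/(1-\beta)$ generate this sequence, and $\|M_k\|_*=\bar a$.

For $k\ge1$, the matrix $M_k-M_{k-1}$ has the entry $r-1$ at the reset position and $-1$ at the other diagonal positions. Hence $E_k=\frac\beta{1-\beta}(M_k-M_{k-1})$ has nuclear norm $\bar b$ and trace zero. Since $\MSign(M_k)=I$, we get $\langle E_k,\D(M_k)\rangle=0$. Moreover,
\[
\langle M_k,\D(E_k)\rangle=\bar b\,\bigl(r-(\bar a-r)\bigr)=-\frac{r-3}{r+1}\,\bar a\bar b.
\]
Expanding $\langle M_k+E_k,\D(M_k)+c\,\D(E_k)\rangle$ gives the claim.
\end{proof}

For each $r$, the ratio $\bar b/\bar a$ can be given any positive value by the choice of $\beta$. Hold this ratio fixed, take $0<c<4$ and a constant stepsize, and let $T\to\infty$ and then $r\to\infty$. The quotient $([G,M]+c[G,E])/Q$ tends to one. The example concerns the alignment bound for arbitrary inputs, and it is not a lower bound on the convergence rate.

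\end{document}
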